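\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Averaging in a Half-Plane:\\
A Short Proof of the High-Dimensional Lower Bound\\
for Egalitarian Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In egalitarian facility location, $n$ strategic agents report points of
Euclidean space $\R^d$, and a mechanism places one facility so as to keep the
largest distance to an agent small. A dictator is a $2$-approximation. Barak and
Talgam-Cohen proved that, when $n$ is unrestricted, every mechanism that is
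strategyproof in expectation has ratio at least $2-O(1/\sqrt d)$, both
\emph{ex-ante} (maximum expected distance) and \emph{ex-post} (expected maximum
distance). We give a self-contained proof that takes about one page.

\begin{enumerate}
\item \textbf{One triangle inequality per step.} The technical core of the
earlier proofs is a pointwise estimate for an average of square roots. We avoid
this estimate by drawing all the relevant triangles in one half-plane and
averaging their vertices.
\item \textbf{An explicit bound from a fixed random walk.} Our hard instances
are generated without consulting the mechanism. For
$n\ge(d+1)^{\lceil d/2\rceil}$ they give the lower bound $2-\frac{20}{d+8}$ for
both objectives. They adapt a construction of Hastings and Ivkov, who announced
the rate $2-O(1/d)$ for it.
\end{enumerate}
\end{abstract}

\section{Introduction}

Placing a single facility among strategic agents is a basic test case for
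approximate mechanism design without money~\cite{PT13}. Every agent wants the
facility near her, and an egalitarian designer cares about the agent who is worst
off. Following the report of one fixed agent is strategyproof and loses a factor
of at most $2$. On the line no deterministic strategyproof mechanism does better,
while a randomized one achieves $3/2$~\cite{PT13}.

\paragraph{Randomization in high dimension.}
A lottery can be judged ex-post, by the expectation of the largest cost, or
ex-ante, by the largest of the expected costs. The second criterion is the more
lenient one. Barak and Talgam-Cohen~\cite[Theorem~2]{BT26} showed that under
either criterion the advantage of randomization disappears as the dimension
grows: for $d\ge25$ and an unrestricted number of agents, strategyproofness in
expectation forces a ratio of at least $2-O(1/\sqrt d)$ in $\R^d$.

Their proof, like the independent proofs in~\cite{HI26,NPS26}, repeatedly splits
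a group of colocated agents and follows one of the parts. Most of the calculation
goes into showing that a split raises the expected cost of some part almost as
much as Pythagoras' theorem suggests.

\begin{question}\label{q}
Is there a direct geometric reason for this increase?
\end{question}

\subsection{Our results}

We answer Question~\ref{q} with Lemma~\ref{lem:step}, which obtains the increase
from the triangle inequality in $\R^2$. Applying the lemma along a random walk
proves the theorem of~\cite{BT26} in a stronger form
(Theorem~\ref{thm:main}): if $d\ge2k-1$ and $n\ge(2k)^k$, then every
mechanism that is strategyproof in expectation has ratio at least
$2-\frac{10}{k+4}$ for both objectives. The proof relies on no earlier result
about facility location. Table~\ref{tab} compares it with its predecessors.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
Proof & Ex-ante bound & Instance & Analysis of one split\\
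\hline
\cite{BT26} & $2-O(1/\sqrt d)$ & adaptive; simplices & second-order estimate of $\sqrt{1+z}$,\\
 & & in disjoint blocks & simplex identities, squaring, Jensen\\[3pt]
\cite[\S3]{HI26} & $2-O(1/\sqrt d)^{*}$ & adaptive; vectors $\pm e_j$ & pairing, repeated squaring,\\
 & & in disjoint blocks & estimate of $\sqrt{x-\varepsilon}$, Jensen\\[3pt]
Theorem~\ref{thm:main} & $2-\frac{20}{d+8}$ & non-adaptive; & triangle inequality in $\R^2$\\
 & & vectors $\pm e_j$, no blocks & \\
\hline
\end{tabular}
\caption{Lower bounds in $\R^d$ for sufficiently many agents. Each also holds
ex-post. $^*$Stated in~\cite{HI26} for the ex-post objective, with a remark that
the rate can be improved to $2-O(1/d)$.}
\label{tab}
\end{table}

\subsection{Further related work}

\paragraph{The closest proofs.}
The plan of our proof comes from Barak and Talgam-Cohen~\cite{BT26} and Hastings
and Ivkov~\cite{HI26}: take $k$ orthogonal unit steps, raise one agent's cost to
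about $\sqrt k$, and compare with a facility halfway between the ends of the
path. The simplest earlier version we know is the overview
in~\cite[Section~3]{HI26}. It bounds the expected cost of a single agent, so it
applies ex-ante as well. It asserts a pointwise inequality (their~(5)), whose
counterpart for their main construction (their Lemma~6) is proved in an appendix
by the calculation listed in Table~\ref{tab}.

We take two more ideas from~\cite{HI26}. One is to split along signed basis
vectors. The other is their remark, made without details, that reusing directions
gives $2-O(1/d)$; we therefore do not claim that rate as new. Our contribution is
the half-plane argument, which replaces the pointwise calculation and the
convexity argument that follows it. We also follow a random part of the group
instead of the costliest part. This is a small change, but it makes the instances
independent of the mechanism.

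\paragraph{Bounds for the ex-post objective.}
Gomes et al.~\cite{GKSS26} proved an ex-post lower bound of
$1+\sqrt{d/(2(d+1))}$ for unrestricted $n$. Nguyen, Perotin and
Simon~\cite{NPS26} obtained $2-O(\frac{\log d}{d}+n^{-1/d})$, using simplices and
a second-order estimate of the square root. The main theorem of~\cite{HI26} gives
$2-e^{-\Theta(\sqrt d)}-O(n^{-2/(d-1)})$. For large $d$ and enough agents this is
a stronger ex-post bound than ours, and we do not reprove it. Its last step uses
the agent farthest from the realized facility, which is specific to the ex-post
objective.

\paragraph{Trees and colocated agents.}
Repeated splitting goes back to the $2-o(1)$ lower bound for trees of Alon et
al.~\cite{AFPT10}. The fact that colocated agents cannot gain from a joint
misreport is also standard; see~\cite{LSWZ10} and~\cite[Lemma~3.3]{GKSS26}.

\subsection{Paper organization}
Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:overview}
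explains the idea. The proof is in Section~\ref{sec:lb}, and
Section~\ref{sec:discussion} closes with some remarks.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The model.}
An \emph{instance} is a tuple $P=(p_1,\dots,p_n)$ of points of $\R^d$. A
mechanism $M$ maps $P$ to a random point $Y_P\in\R^d$. All norms are Euclidean,
and $e_1,\dots,e_d$ is the standard basis. As in~\cite{BT26}, we write
$D_P(x):=\E\norm{Y_P-x}$ for the expected cost of an agent who is truly at $x$.

\begin{definition}[Strategyproofness]
$M$ is \emph{strategyproof in expectation} if $D_P(p_i)\le D_{P'}(p_i)$ whenever
$P'$ differs from $P$ only in the report of agent $i$.
\end{definition}

\begin{definition}[Egalitarian costs]
The \emph{ex-ante cost} of $M$ on $P$ is $\max_i D_P(p_i)$. Its \emph{ex-post
cost} is $\E\max_i\norm{Y_P-p_i}$.
\end{definition}

Both costs are compared with $\OPT(P):=\min_{y\in\R^d}\max_i\norm{y-p_i}$. The
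\emph{approximation ratio} is the supremum over $P$ of the cost divided by
$\OPT(P)$, where $0/0=1$ and $c/0=\infty$ for $c>0$. If $M$ accepts any number of
agents, the supremum is also over $n$. We assume that every $D_P(x)$ is finite,
since otherwise both ratios are infinite.

\section{Technical overview}\label{sec:overview}

\paragraph{The obstacle.}
Let $Z$ be the position of the facility relative to a group of agents, and let
$s$ be an independent unit step of mean zero. Then
$\E\norm{Z-s}^2=\E\norm{Z}^2+1$. Strategyproofness, however, controls expected
distances and not their second moments. We need
$(\E\norm{Z-s})^2\ge(\E\norm{Z})^2+1-o(1)$. The inequality
$\E\norm{Z-s}\ge\norm{\E Z-\E s}$ is of no use here, because the vectors cancel
when they are averaged.

\paragraph{Averaging in a half-plane.}
We prevent the cancellation by moving each triangle $(0,Z,s)$ rigidly into a
common half-plane. The vertex $0$ goes to the origin, $Z$ goes to the nonnegative
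horizontal axis, and $s$ goes to the upper unit semicircle. The image of $Z$ now
has mean $(\E\norm{Z},0)$. If $s$ is spread over many axes, it is usually almost
perpendicular to $Z$, so its image has mean close to $(0,1)$. The distance
between these two means is the lower bound we need.

\section{Lower bound of $2-O(1/d)$ for $\R^d$}\label{sec:lb}

\begin{thm}\label{thm:main}
Let $k\ge1$, $d\ge2k-1$ and $n\ge(2k)^k$ be integers. Every mechanism for $n$
agents in $\R^d$ that is strategyproof in expectation has approximation ratio at
least $2-\frac{10}{k+4}$, both ex-ante and ex-post.

In particular, taking $k=\lceil d/2\rceil$, both ratios are at least
$2-\frac{20}{d+8}$ for every $d\ge1$, provided that $n$ is unrestricted or is at
least $(d+1)^{\lceil d/2\rceil}$.
\end{thm}

The ex-post cost is at least the expected cost of each agent, so we only need to
treat the ex-ante cost.

\paragraph{The effect of one random step.}

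\begin{lem}[Half-plane averaging]\label{lem:step}
Let $Z\in\R^d$ be a random vector with $\E\norm{Z}<\infty$, and let $J$ be a
possibly random set of $k$ coordinates. Given $Z$ and $J$, let $s$ be uniform on
$\{\pm e_j:j\in J\}$. Then
\[
(\E\norm{Z-s})^2\ \ge\ (\E\norm{Z})^2+(1-1/k)^2 .
\]
\end{lem}

\begin{proof}
Write $Z=ru$ with $r=\norm{Z}$ and $\norm{u}=1$, taking $u=e_1$ if $Z=0$. Let
$\theta\in[0,\pi]$ be the angle between $u$ and $s$. Given $Z$ and $J$, the value
$\cos\theta$ is a uniformly chosen one of the $2k$ numbers $\pm u_j$, $j\in J$.
Hence $\E\cos\theta=0$ and $\E\cos^2\theta\le1/k$, and so
$\E\sin\theta\ge\E\sin^2\theta\ge1-1/k$.

We have $\norm{Z-s}^2=r^2-2r\cos\theta+1=(r-\cos\theta)^2+\sin^2\theta$. The
triangle inequality $\E\norm{W}\ge\norm{\E W}$ in $\R^2$ therefore gives
\[
\E\norm{Z-s}
=\E\norm{(r-\cos\theta,\ \sin\theta)}
\ \ge\ \norm{(\E r,\ \E\sin\theta)}
\ \ge\ \sqrt{(\E r)^2+(1-1/k)^2}. \qedhere
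\]
\end{proof}

\paragraph{From one step to the theorem.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a mechanism that is strategyproof in expectation.

\medskip\noindent\textbf{The random instance.}
In $P_0$ all agents are at $x_0:=0$. Let $C_0$ be a group of $(2k)^k$ of them.
For $t=1,\dots,k$:
\begin{enumerate}
\item Let $J_t$ consist of the first $k$ coordinates in which $x_{t-1}$ is zero.
Obtain $P_t$ from $P_{t-1}$ by dividing $C_{t-1}$ equally, by a fixed rule, among
the $2k$ points $x_{t-1}\pm e_j$, $j\in J_t$.
\item Then draw $s_t$ uniformly from $\{\pm e_j:j\in J_t\}$. Set
$x_t:=x_{t-1}+s_t$, and let $C_t$ be the part of $C_{t-1}$ that was sent to
$x_t$.
\end{enumerate}
The steps $s_t$ lie on distinct axes, so $x_{t-1}$ has $d-t+1\ge k$ zero
coordinates and $J_t$ exists. Also $|C_t|=(2k)^{k-t}$, so every division is exact
and $P_k$ has an agent at $x_k$.

\medskip\noindent\textbf{The cost of the mechanism.}
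Let $\alpha_t:=\E[D_{P_t}(x_t)]$, the expectation being over the walk. Pass from
$P_{t-1}$ to $P_t$ by moving one agent at a time. Each move is a misreport by an
agent at $x_{t-1}$, so strategyproofness gives
$D_{P_t}(x_{t-1})\ge D_{P_{t-1}}(x_{t-1})$. Thus $Z:=Y_{P_t}-x_{t-1}$ satisfies
$\E\norm{Z}\ge\alpha_{t-1}$, while $\E\norm{Z-s_t}=\alpha_t$.

Both $Z$ and $J_t$ are determined by $s_1,\dots,s_{t-1}$ and the mechanism's own
coins, so given them $s_t$ is still uniform. Lemma~\ref{lem:step} yields
$\alpha_t^2\ge\alpha_{t-1}^2+(1-1/k)^2$. Summing over $t$, we get
$\alpha_k\ge(k-1)/\sqrt k$. Hence, for some outcome of the walk, the agent at
$x_k$ in $P_k$ has expected cost at least $(k-1)/\sqrt k$.

\medskip\noindent\textbf{The optimal cost.}
Every agent of $P_k$ is at a point $x_t+s$, where $0\le t<k$ and $s$ is zero or a
signed basis vector. The vector
\[
v:=x_t-\tfrac12x_k=\tfrac12(s_1+\dots+s_t-s_{t+1}-\dots-s_k)
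\]
has $k$ entries equal to $\pm\frac12$, and its other entries are zero. The
squared distance from the agent to $\frac12x_k$ is therefore
\[
\norm{v+s}^2=\norm{v}^2+2\langle v,s\rangle+\norm{s}^2\le\tfrac k4+1+1 .
\]
So $\OPT(P_k)\le\frac12\sqrt{k+8}$. It is positive, because the agents are not
all colocated. The ex-ante ratio is thus at least
\[
\frac{2(k-1)}{\sqrt{k(k+8)}}\ \ge\ \frac{2(k-1)}{k+4}\ =\ 2-\frac{10}{k+4}.
\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Recovering the rate of~\cite{BT26} does not take more agents than their proof
uses. Their instance has $(q+1)^q$ agents, where $q=\lfloor\sqrt d\rfloor$. For
that population, Theorem~\ref{thm:main} applies with $k=\lceil q/2\rceil$ and
gives at least $2-\frac{20}{q+8}=2-O(1/\sqrt d)$.

The proof of Lemma~\ref{lem:step} uses only that the step is a unit vector with
conditional mean zero and conditional second moment at most $1/k$ in every
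direction. A uniform vertex of a regular $k$-simplex inscribed in the unit sphere
and centered at the origin has these properties too. The same lines therefore
prove the simplex amplification lemma~\cite[Lemma~4]{BT26}, with $(1-1/k)^2$ in
place of $1-4/k$.

We do not know whether $1/d$ is the right order for the ex-ante objective. A
strategyproof-in-expectation mechanism with ex-ante ratio $2-\Omega(1/d)$ for all
$n$ would show that it is. Together with the ex-post bound of~\cite{HI26}, such a
mechanism would separate the two objectives in every sufficiently large
dimension.

\end{document}
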